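# Reynolds Number Expansion of the Hopf Equation with Gaussian Data: Generic Divergence and Summability Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hopf equation is the functional differential equation (FDE) for the statistics of a fluid with random initial velocity. Its expansion in powers of the Reynolds number is usually considered useful only near zero. We study this expansion for unforced periodic flows with centered Gaussian data. For the Navier–Stokes equations in two and three dimensions, we prove that the series for the mean energy has zero radius of convergence for almost every choice of two variances in the ensemble. Nevertheless, Borel summation recovers every moment, and hence the Hopf functional, at *every* Reynolds number and time in two cases. The first is the Burgers equation with any ensemble of finite energy. The second is the two-dimensional Navier–Stokes equation with spectral tail $O(e^{-ck^\gamma})$, $\gamma>1$, where the Borel integral is taken in the Abel sense if $\gamma\le2$. For all ensembles of finite energy in two dimensions, or finite enstrophy in three, the Borel transform has no positive singularity below the least action of a datum that blows up. The summability proofs rest on an exact cylindrical representation of the Borel transform.

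## 1 Introduction

FDEs describe systems with infinitely many random degrees of freedom by a single equation. The prototype is the Hopf equation [1], whose solution encodes all equal-time velocity correlations of a fluid. Its classical treatment is to expand in the Reynolds number and average each term by Wick's rule [2, 3]. Diagrammatic theories of turbulence are partial resummations of series of this kind [4].

However, it has been unclear what the series says about the solution. Kraichnan expected such series to diverge and proposed to extract convergent approximations from their coefficients [5]. Miyagawa and Yokota [6] set the expansion aside because it needs a Reynolds number near zero, and turn to the *cylindrical approximation*, which keeps finitely many modes. Two questions remain. Does the series converge at small Reynolds numbers? Do its coefficients determine the solution at large ones?

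We show that the first answer is generically no, while the second is yes for the Burgers equation and for a broad class of two-dimensional flows. We integrate finitely many modes exactly and apply the Borel transform to all the others. Unlike the cylindrical approximation, this discards nothing. It gives an exact formula for the Borel transform, in which the number of explicit modes may grow with the Borel variable.

Our contribution is threefold; throughout, the flow is unforced and periodic and the data are centered Gaussian.

1. We continue the Borel transform of every Navier–Stokes moment along the positive axis, without limit in two dimensions and up to the first possible blow-up in three (Thm. 3.1).
2. We prove summability at every Reynolds number for the Burgers–Hopf equation, including advection, and for the two-dimensional Navier–Stokes–Hopf equation with spectral tail $O(e^{-ck^\gamma})$, $\gamma>1$ (Thms. 3.2 & 3.3). Universal finite combinations of the coefficients then converge to the true moments (Cor. 3.4).
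3. We prove that, for almost every choice of two variances, the Navier–Stokes energy series diverges at every nonzero Reynolds number (Thm. 4.1).

## 2 Related Work

Convergence of the cylindrical approximation is studied in [6, 7]. The theory in [6] covers evolution equations in which functional derivatives enter through inner products, and its Burgers–Hopf example omits advection. Vishik and Fursikov [8] developed analytic expansions for statistical solutions, which converge for measures supported on small data. A nonzero Gaussian measure has unbounded support. Costin, Luo and Tanveer [9] Borel-summed a different series, the small-time expansion of one deterministic flow.

In finite dimensions, Borel summability of Gaussian averages is the summability problem for the heat equation. It was characterized in one variable by Lutz, Miyake and Schäfke [10]. In several variables, Łysik and Michalik characterized convergence and summability through spherical means (see [11]). Hargé [12] and Albeverio and Smii [13] treat related Gaussian integrals. The spherical-mean formulas lose a number of derivatives proportional to the dimension; Eq. (5) below is a version that survives in infinite dimensions. Reading the Borel variable as an action goes back to 't Hooft [14].

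Our divergence proof uses the shear flow instability of Meshalkin and Sinai [15] and Arnold's energy–enstrophy form [16]. Passing from one divergent example to generic divergence by a polynomial inequality is an idea of Ilyashenko and Pérez-Marco (see [17]). To our knowledge, neither divergence nor summability of the Reynolds number expansion had been proved for the Navier–Stokes equations with Gaussian data.

## 3 Proposed Approach

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\in\{1,2,3\}$, carry the normalized measure. Let $H^s$ be the Sobolev space of real mean-zero fields, divergence-free if $d\ge2$, and write $\|\cdot\|$ for the $L^2$ norm. We consider

$$\partial_tu+\lambda N(u,u)=\Delta u,\qquad u(0)=\xi. \tag{1}$$

Here $N(u,v)=u\partial_xv$ if $d=1$, and $N(u,v)$ is the Leray projection of $u\cdot\nabla v$ otherwise. The parameter $\lambda>0$ is the Reynolds number. The datum $\xi\ne0$ is a centered Gaussian vector in $H^0$ if $d\le2$, and in $H^1$ if $d=3$. For $d=3$, $u$ is any random Leray–Hopf solution.

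The Hopf functional is $\Phi([\theta],t)=\mathbb E\,e^{i(\theta,u(t))}$. For $d\ge2$, its FDE reads

$$\partial_t\Phi=\int\theta\cdot\Big(i\lambda\sum_j\partial_j\frac{\delta^2\Phi}{\delta\theta_j\,\delta\theta}+\Delta\frac{\delta\Phi}{\delta\theta}\Big)dx,$$

and for $d=1$ the factor $\lambda$ becomes $\lambda/2$. Since $\|u(t)\|\le\|\xi\|$, the series $\Phi=\sum_pi^p\,\mathbb E(\theta,u(t))^p/p!$ converges for every $\theta\in H^0$. It therefore suffices to determine the moments.

Fix $t>0$ and a continuous homogeneous polynomial $P$ of degree $p\ge1$ on $H^0$, such as $\|u\|^2$ or $(\theta_1,u)\cdots(\theta_p,u)$. Set

$$F(\lambda):=\lambda^p\,\mathbb E\,P(u(t)).$$

Let $S_t$ be the solution map of Eq. (1) with $\lambda=1$, and let $f:=P\circ S_t$. Then $\lambda^pP(u(t))=f(\lambda\xi)$ whenever a strong solution exists. The functional $f$ is holomorphic near $0$, and its homogeneous Taylor terms $f_n$ are computed by Picard iteration. The *Reynolds number expansion* and its *Borel transform* are

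$$\sum_{n\ge0}a_n\lambda^{2n},\quad a_n:=\mathbb Ef_{2n}(\xi),\qquad\qquad B(\sigma):=\sum_{n\ge0}\frac{a_n}{n!}\sigma^n. \tag{2}$$

We write $z:=\lambda^{-2}$ throughout.

### 3.1 Step 1: Cylindrical Representation of the Borel Transform

Regard $\xi$ as a vector in a Hilbert space $X$. We take $X=H^{d-2}$ for $d=2,3$ and $X=H^{-1/4}$ for $d=1$. Expand

$$\xi=\sum_{j\ge1}\sqrt{c_j}\,g_j\phi_j,\qquad c_1\ge c_2\ge\dots\ge0,\qquad\sum_jc_j<\infty,$$

with $\phi_j$ orthonormal in $X$ and $g_j$ independent standard normal variables. Put $Jx:=\sum_j\sqrt{c_j}x_j\phi_j$ for $x\in\ell^2$. The data of *action* at most $L$ form the compact convex set

$$K_L:=\{Jx:|x|^2/2\le L\}.$$

Choose a degree $2q$, $q\ge1$, and let $\xi':=\sum_{j>2q}\sqrt{c_j}g_j\phi_j$ be the tail. Let $f_n(y;\cdot)$ be the $n$th Taylor term of $f$ at $y$. Define

$$\beta(y,\tau):=\sum_{n\ge0}f_{2n}(y;\xi')\frac{\tau^n}{n!},\qquad b(y,\tau):=\mathbb E\,\beta(y,\tau), \tag{3}$$

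$$A(\sigma):=\frac1{(2\pi)^q}\int_{x\in\mathbb R^{2q},\ |x|^2\le2\sigma}b\big(Jx,\ \sigma-|x|^2/2\big)\,dx. \tag{4}$$

Thus $b$ is the Borel transform of the tail expansion around a real cylindrical background. Lem. B.1 shows that, if $f$ is holomorphic near $K_L$ and $q$ is large enough, then

$$B(\sigma)=A^{(q)}(\sigma)\qquad(0\le\sigma\le L). \tag{5}$$

This leads to our first result. Let $\sigma_*$ be the supremum of those $L$ for which all data in $K_L$ have strong solutions on $[0,t]$. Then $\sigma_*=\infty$ if $d=2$, and $\sigma_*>0$ if $d=3$.

**Theorem 3.1 (Continuation along the positive axis).** *Let $d\in\{2,3\}$. The series $B$ converges near $0$ and continues analytically to a neighborhood of $[0,\sigma_*)$. For every $0<L<\sigma_*$,*

$$F(\lambda)=z\int_0^Le^{-z\sigma}B(\sigma)\,d\sigma+O(e^{-zL})\qquad(\lambda\to0).$$

In two dimensions, the series therefore misses no correction of size $e^{-L/\lambda^2}$, for any $L$. In three dimensions, a singularity of $B$ on the positive axis would imply that some $H^1$ datum blows up. The proof is given in App. C.1.

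### 3.2 Step 2: Summation at Every Reynolds Number

Next, we fix $\lambda$ and let $L\to\infty$. The degree in Eq. (5) must grow with $L$. The $q$ derivatives cost $e^{O(q\log L)}$ after integration by parts, while the Gaussian weight supplies $e^{-zL}$. Summation therefore works at every $z>0$ when $q\log L=o(L)$ (Prop. B.3).

#### 3.2.1 Application 1: Burgers–Hopf Equation

**Theorem 3.2 (Summability for Burgers).** *Let $d=1$, and let $\xi$ be any centered Gaussian vector in $H^0$. Then $B$ continues analytically along $[0,\infty)$, $|B(\sigma)|\le e^{o(\sigma)}$ as $\sigma\to\infty$, and for every $\lambda>0$,*

$$F(\lambda)=z\int_0^\infty e^{-z\sigma}B(\sigma)\,d\sigma. \tag{6}$$

#### 3.2.2 Application 2: Navier–Stokes–Hopf Equation

Let $\Pi_{>k}$ be the projection onto wavenumbers larger than $k$.

**Theorem 3.3 (Summability for Navier–Stokes).** *Let $d=2$, and suppose that*

$$\mathbb E\|\Pi_{>k}\xi\|^2\le Ce^{-ck^\gamma}\quad(k\ge0)\qquad\text{for some }C,c>0,\ \gamma>1. \tag{7}$$

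*Then, for every $\lambda>0$,*

$$F(\lambda)=\lim_{\epsilon\downarrow0}\ z\int_0^\infty e^{-z\sigma-\epsilon\sigma^2}B(\sigma)\,d\sigma, \tag{8}$$

*and each of these integrals converges absolutely. If $\gamma>2$, then $|B(\sigma)|\le e^{o(\sigma)}$ and Eq. (6) holds.*

Condition (7) covers all band-limited ensembles and the spectra $k^ae^{-k^2/k_0^2}$ commonly used for decaying turbulence. Homogeneity and isotropy are not required.

The following corollary provides convergent approximations of the kind sought in [5].

**Corollary 3.4 (Universal convergents).** *There are weights $W_{L,n}(\lambda)$, independent of $\xi$, $t$ and $P$, with finitely many nonzero weights for each integer $L$, such that under the assumptions of Thm. 3.2 or Thm. 3.3,*

$$F(\lambda)=\lim_{L\to\infty}\sum_nW_{L,n}(\lambda)\,a_n\qquad\text{for every }\lambda>0.$$

The proofs are given in Apps. C.2–C.4.

## 4 Generic Divergence

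We now show that ordinary summation fails. For $j=1,2$, let $V_j$ be the span of the four planar fields

$$e_1\cos jx_2,\quad e_1\sin jx_2,\quad e_2\cos jx_1,\quad e_2\sin jx_1.$$

For $d=2$, this is the entire Fourier shell $|k|=j$. Let $\zeta_j$ be a standard Gaussian vector in $V_j$ for the $L^2$ inner product.

**Theorem 4.1 (Generic divergence).** *Let $d\in\{2,3\}$, $t>0$ and $P(u)=\|u\|^2$. Let $\xi_0$ be any centered Gaussian vector in $H^{d-2}$, possibly zero, with $\xi_0,\zeta_1,\zeta_2$ independent. For Lebesgue-almost every $(\alpha_1,\alpha_2)\in(0,\infty)^2$, the coefficients of the ensemble*

$$\xi=\xi_0+\sqrt{\alpha_1}\,\zeta_1+\sqrt{\alpha_2}\,\zeta_2$$

*satisfy*

$$\limsup_{n\to\infty}\frac{\log|a_n|}{n\log n}=1.$$

*In particular, the expansion diverges for every $\lambda\ne0$.*

The proof is given in App. D. Slower growth of $a_n$ would make an angular average of the energy an entire function of finite order. The energy is polynomially bounded on real data, so the derivatives of this function would be polynomially bounded too. Shear instability makes one of them grow faster than any polynomial.

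If $d=2$ and $\xi_0$ satisfies Eq. (7), so does $\xi$. For almost every $(\alpha_1,\alpha_2)$, the energy series then diverges at every nonzero Reynolds number and is also summable to the true mean energy at every Reynolds number.

## 5 Limitations

Summability at all Reynolds numbers is proved for Navier–Stokes only in two dimensions and under Eq. (7). For slower spectral decay, and in three dimensions, we obtain only Thm. 3.1. We do not know whether the Abel factor is needed when $1<\gamma\le2$.

Divergence is proved for the Navier–Stokes energy and for almost every pair of variances, not for each prescribed spectrum. In three dimensions the added modes are planar, so the result says nothing about exactly isotropic ensembles.

Finally, we do not treat forcing, and we make no claim about the numerical efficiency of Cor. 3.4.

## Appendix A: Theoretical Background

Constants $C,c>0$ may change from line to line. A subscript $\mathbb C$ denotes complexification.

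**Lemma A.1 (Holomorphy of the flow; cf. [8]).** *Let $d\in\{2,3\}$ and*

$$\mathcal Y:=L^2(0,t;H^{d-1}_{\mathbb C})\cap H^1(0,t;H^{d-3}_{\mathbb C}).$$

*The set $\mathcal O\subset X_{\mathbb C}$ of data for which Eq. (1) with $\lambda=1$ has a solution in $\mathcal Y$ is open. The solution is unique and depends holomorphically on the datum. A local solution can be continued as long as its $L^4_tH^{d-3/2}$ norm stays finite.*

*Proof.* The space $\mathcal Y$ embeds in $C([0,t];X_{\mathbb C})\cap L^4(0,t;H_{\mathbb C}^{d-3/2})$. Sobolev embedding gives

$$\|N(u,v)\|_{H^{d-3}}\le C\|u\|_{H^{d-3/2}}\|v\|_{H^{d-3/2}}.$$

The usual contraction argument, on intervals where the $L^4_tH^{d-3/2}$ norm is small, applies to complex fields. It gives local existence, uniqueness and continuation. On the same intervals, a Neumann series inverts the linearization at any $u\in\mathcal Y$. The equation is a continuous polynomial equation on $\mathcal Y\times X_{\mathbb C}$, so the holomorphic implicit function theorem finishes the proof. ∎

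We also use the following classical facts.

- **Navier–Stokes** [18]. For $d=2$, all real data belong to $\mathcal O$, and the $L^r$ norms of the vorticity do not increase. For $d=3$, a Leray–Hopf solution equals the strong solution whenever the latter exists.
- **Gevrey cutoffs** [19, §1.3]. There is a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$, and $|\chi^{(i)}|\le C^ii^{2i}$ for $i\ge1$. We set $\chi_L(\sigma):=\chi(\sigma/L)$.
- **Remez inequality** [20]. Let $I\subset\mathbb R^2$ be a square and let $\mathcal A\subset I$ have positive measure. Every polynomial $T$ of degree at most $n$ satisfies $\sup_I|T|\le(8|I|/|\mathcal A|)^n\sup_{\mathcal A}|T|$.

## Appendix B: Proofs I: Gaussian Averages

In this appendix, $X$ is any real separable Hilbert space. We call $f$ *$(L,h,M)$-regular* if it is holomorphic and bounded by $M$ on

$$\mathcal U:=K_L+\{v\in X_{\mathbb C}:\|v\|_X<2h\}.$$

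We call $q\ge1$ *admissible* if $12Lc_{2q+1}\le h^2$. Put $Z:=\|\xi'\|_X^2/h^2$. For admissible $q$,

$$D:=\mathbb Ee^{3LZ}=\prod_{j>2q}(1-6Lc_j/h^2)^{-1/2}\le\exp\Big(\frac{6L}{h^2}\sum_{j>2q}c_j\Big). \tag{9}$$

Set $R:=\sqrt{2L}$, $\delta:=\min(h/\sqrt{c_1},R/2)$, and

$$\Omega:=\{s^2/2:\ s\in\mathbb C,\ \operatorname{dist}(s,[-R,R])<\delta\}.$$

Factoring $s^2-s_0^2$ shows that $\Omega$ contains the $\delta^2/2$-neighborhood of $[0,L]$. It also contains the disc of radius $\delta R/2$ about $L$.

**Lemma B.1 (Cylindrical representation).** *Let $f$ be $(L,h,M)$-regular and $q$ admissible. Then $A$ extends holomorphically to $\Omega$, with $|A|\le MD(3L)^q/q!$. Near zero,*

$$A(\sigma)=\sum_{n\ge0}\frac{a_n\sigma^{n+q}}{(n+q)!}.$$

*Hence $A^{(q)}$ continues $B$ to $\Omega$.*

*Proof.* If $y\in X_{\mathbb C}$ is at distance less than $h$ from $K_L$, Cauchy's estimate gives $|f_{2n}(y;\xi')|\le MZ^n$. Therefore

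$$|\beta(y,\tau)|\le Me^{Z|\tau|}. \tag{10}$$

Thus $b$ is holomorphic and bounded by $MD$ for such $y$ and $|\tau|<3L$.

With $\sigma=s^2/2$, rescaling Eq. (4) gives

$$A(\sigma)=\frac{\sigma^q}{q!}\ \operatorname*{mean}_{x\in\mathbb R^{2q},\,|x|\le1}\ b\big(sJx,\ \sigma(1-|x|^2)\big).$$

Suppose $\operatorname{dist}(s,[-R,R])<\delta$. Then $sJx$ is at distance less than $h$ from $K_L$, and $|\sigma|<9L/4$. So the right-hand side is holomorphic in $s$ and obeys the stated bound. It is even in $s$ by the symmetry $x\mapsto-x$, and hence holomorphic in $\sigma\in\Omega$.

Let $f_{k,l}(y,\eta)$ be the part of $f_{k+l}(y+\eta)$ of degree $k$ in $y$ and $l$ in $\eta$. The Taylor series of $b$ at the origin is

$$\sum_{k,n}\mathbb Ef_{k,2n}(y,\xi')\,\frac{\tau^n}{n!}.$$

Odd $k$ contribute nothing to Eq. (4). By homogeneity, the term $(2k,n)$ contributes $C_{k,n}\sigma^{q+k+n}$ for some constant $C_{k,n}$. Multiply this contribution by $e^{-\sigma}$, integrate over $\sigma>0$, and substitute $\tau=\sigma-|x|^2/2$. This gives

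$$C_{k,n}\,(q+k+n)!=\mathbb Ef_{2k,2n}(\xi-\xi',\xi').$$

The sum of the right-hand sides over $k+n=m$ is $a_m$, because terms of odd degree in $\xi'$ have mean zero. ∎

**Lemma B.2 (Truncated Laplace formula).** *Under the same assumptions, let $\lambda>0$. Let $Y$ be an integrable random variable equal to $f(\lambda\xi)$ whenever $\lambda\xi\in\mathcal U$. Put $\varrho:=2D(1+zL)^qe^{-zL}$. There is an event $\mathcal E$ of probability at most $\varrho$ such that*

$$\Big|\mathbb EY-z^{q+1}\int_0^Le^{-z\sigma}A(\sigma)\,d\sigma\Big|\le\mathbb E[|Y|;\mathcal E]+M\varrho.$$

*Proof.* Let $x:=\lambda(g_1,\dots,g_{2q})$. This vector is independent of $\xi'$ and has density $(z/2\pi)^qe^{-z|x|^2/2}$. Set

$$\ell:=L-|x|^2/2,\qquad\mathcal E:=\{\ell<0\}\cup\{Z>z/2\}.$$

The gamma tail formula and Markov's inequality give

$$\mathbb P(\mathcal E)\le e^{-zL}\sum_{i<q}\frac{(zL)^i}{i!}+De^{-3zL/2}\le\varrho.$$

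Outside $\mathcal E$, we have $Jx\in K_L$ and $\lambda\|\xi'\|_X<h$. Hence $Y=\sum_n\lambda^nf_n(Jx;\xi')$ there. The symmetry $\xi'\mapsto-\xi'$ removes the odd terms, so

$$\mathbb E[Y;\mathcal E^c]=\mathbb E\Big[z\int_0^\infty e^{-z\tau}\beta(Jx,\tau)\,d\tau;\ \mathcal E^c\Big].$$

We make two changes on the right, using Eq. (10). First, we replace the upper limit by $\ell$. On $\{Z\le z/2\}$, this costs at most $2Me^{LZ}e^{-z\ell}$. Second, we drop the restriction $Z\le z/2$. On $\{Z>z/2\}$, the truncated integral, including its factor $z$, is at most

$$Me^{LZ}\le Me^{3LZ}e^{-z\ell}.$$

The total error is therefore at most

$$2MD\,\mathbb E[e^{-z\ell};\ell\ge0]=2MD\,\frac{(zL)^q}{q!}e^{-zL}\le M\varrho.$$

What remains is

$$\Big(\frac z{2\pi}\Big)^q\int_{|x|^2\le2L}e^{-z|x|^2/2}\ z\int_0^\ell e^{-z\tau}b(Jx,\tau)\,d\tau\,dx.$$

The substitution $\sigma=\tau+|x|^2/2$ turns this into $z^{q+1}\int_0^Le^{-z\sigma}A\,d\sigma$. ∎

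**Proposition B.3 (Summability criterion).** *Suppose that, for all large $L$, $f$ is $(L,h_L,M_L)$-regular with $h_L\le1$, and there is an admissible $q_L$ with*

$$\log^+(M_LD_L)+q_L\log L=o(L). \tag{11}$$

*Fix $\lambda>0$. Suppose that $Y=f(\lambda\xi)$ is defined almost surely and square-integrable. Then:*

1. *$\mathbb EY=\lim_{L\to\infty}z\int_0^\infty\chi_L(\sigma)e^{-z\sigma}B(\sigma)\,d\sigma$.*
2. *$\log|B(L)|\le q_L\log(1/h_L)+o(L)$.*
3. *If $q_L\log(1/h_L)=o(L^2)$, then Eq. (8) holds for $\mathbb EY$. If this quantity is $o(L)$, then Eq. (6) holds.*

*Proof.* Write $q=q_L$ and $w_\epsilon(\sigma):=ze^{-z\sigma-\epsilon\sigma^2}$ for $0\le\epsilon\le1$. Cauchy's estimate on unit discs gives $|w_\epsilon^{(i)}(\sigma)|\le C\,i!\,e^{-z\sigma}$, uniformly in $\epsilon$. By the Leibniz rule, for $\psi\in\{\chi_L,\chi_{L/2}\}$ and $L\ge2$,

$$|(\psi w_\epsilon)^{(q)}(\sigma)|\le(Cq^2)^qe^{-z\sigma}\le e^{o(L)-z\sigma}. \tag{12}$$

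Lem. B.1 and Eq. (11) also give $|A|\le e^{o(L)}$ on $[0,L]$.

(1) The function $A$ vanishes to order $q$ at $0$, and all derivatives of $\chi_L$ vanish at $L$. Hence

$$\int_0^\infty\chi_Lw_0B\,d\sigma=(-1)^q\int_0^L(\chi_Lw_0)^{(q)}A\,d\sigma.$$

On $[0,L/2]$, we have $(-1)^q(\chi_Lw_0)^{(q)}=z^{q+1}e^{-z\sigma}$. By Eq. (12), the last expression therefore differs from $z^{q+1}\int_0^Le^{-z\sigma}A\,d\sigma$ by at most $e^{-zL/2+o(L)}$. By Lem. B.2 and the Cauchy–Schwarz inequality, that integral differs from $\mathbb EY$ by at most $e^{-zL/2+o(L)}$.

(2) Cauchy's estimate on the disc of radius $\delta R/2$ about $L$ gives

$$|B(L)|\le M_LD_L(3R/\delta)^q\le M_LD_L\big(C\sqrt L/h_L\big)^q.$$

(3) In the $o(L)$ case, $w_0B$ is integrable by (2), and Eq. (6) follows from (1).

In the $o(L^2)$ case, $w_\epsilon B$ is integrable for each $\epsilon>0$. The function $\chi_L-\chi_{L/2}$ is supported in $[L/4,L]$. Integrating by parts $q$ times and using Eq. (12), we obtain

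$$\Big|\int_0^\infty(\chi_L-\chi_{L/2})w_\epsilon B\,d\sigma\Big|\le e^{-zL/4+o(L)},$$

uniformly in $\epsilon\in[0,1]$. These bounds are summable over dyadic $L$. We may thus let $\epsilon\downarrow0$ term by term in the dyadic decomposition of $\int w_\epsilon B$. The limit is $\mathbb EY$ by (1). ∎

## Appendix C: Proofs II: Navier–Stokes and Burgers–Hopf Equations

Throughout, $Y:=P(\lambda u(t))$. Then $\mathbb EY=F(\lambda)$ and $|Y|\le C\lambda^p\|\xi\|^p$.

### C.1 Proof of Theorem 3.1

Choose $L_1\in(L,\sigma_*)$. The compact set $K_{L_1}$ lies in the open set $\mathcal O$, so $f$ is $(L_1,h,M)$-regular for some $h,M$. Since $c_j\to0$, an admissible $q$ exists, and Lem. B.1 gives the continuation.

By weak–strong uniqueness, $Y$ satisfies the hypothesis of Lem. B.2. All moments of $Y$ are bounded for $\lambda\le1$. Hölder's inequality with a large exponent therefore gives

$$F(\lambda)=z^{q+1}\int_0^{L_1}e^{-z\sigma}A\,d\sigma+O(e^{-zL}).$$

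Integrate by parts $q$ times. The boundary terms vanish at $0$ and are $O(z^qe^{-zL_1})$ at $L_1$. Finally, $z\int_L^{L_1}e^{-z\sigma}B\,d\sigma=O(e^{-zL})$. ∎

### C.2 Proof of Theorem 3.2

Here $X=H^{-1/4}$. Write a datum as $u_0=\partial_x\psi$ with $\psi$ of mean zero. Then $\|\psi\|_\infty\le C\|u_0\|_X$, and the Cole–Hopf formula reads

$$S_tu_0=-2\,\frac{\partial_xe^{t\Delta}e^{-\psi/2}}{e^{t\Delta}e^{-\psi/2}}.$$

If $\|\operatorname{Im}\psi\|_\infty<1$, the denominator has real part at least $\cos(1/2)e^{-\|\psi\|_\infty/2}$. Thus $S_t$ is holomorphic into $H^0_{\mathbb C}$ on a tube of fixed width around $X$, with $\|S_tu_0\|\le Ce^{\|\psi\|_\infty}$. We may take $h_L$ constant and $\log M_L=O(\sqrt L)$.

The covariance of $\xi$ in $H^0$ has finite trace, so its eigenvalues are $O(j^{-1})$. The embedding $H^0\subset X$ has singular values $O(j^{-1/4})$. The inequality $s_{2j-1}(T_1T_2)\le s_j(T_1)s_j(T_2)$ for singular values then gives $c_j=O(j^{-3/2})$.

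Consequently, $q_L=\lceil C'L^{2/3}\rceil$ is admissible for large $C'$, and Eq. (9) gives $\log D_L=O(L^{2/3})$. Prop. B.3 applies, with $q_L\log(1/h_L)=o(L)$. ∎

### C.3 Proof of Theorem 3.3

**Lemma C.1 (Width of holomorphy).** *Let $d=2$ and $2\le r<\infty$. Let $u_0$ be real, with $\|\operatorname{curl}u_0\|_{L^r}\le\Lambda$. If $v_0\in H^0_{\mathbb C}$ satisfies*

$$\|v_0\|<c\exp\big(-Ct\Lambda^{r/(r-1)}\big),$$

*then $u_0+v_0\in\mathcal O$ and $\|S_t(u_0+v_0)-S_tu_0\|\le1$. The constants depend only on $r$.*

*Proof.* Let $u$ be the real solution and $u+v$ the local complex solution. Then

$$\partial_sv-\Delta v+N(u,v)+N(v,u)+N(v,v)=0.$$

Take the real part of the Hermitian product with $v$. The term $N(u,v)$ drops out because $u$ is real and divergence-free. We have $\|\nabla u(s)\|_{L^r}\le C\Lambda$. The Gagliardo–Nirenberg and Young inequalities give

$$|(N(v,u),v)|\le C\Lambda\|v\|^{2-2/r}\|\nabla v\|^{2/r}\le\tfrac14\|\nabla v\|^2+C\Lambda^{r/(r-1)}\|v\|^2,$$

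$$|(N(v,v),v)|\le\|v\|_{L^4}^2\|\nabla v\|\le C\|v\|\,\|\nabla v\|^2.$$

As long as $\|v\|$ stays below a small constant $c_0\le1$, it follows that

$$\frac d{ds}\|v\|^2+\|\nabla v\|^2\le C\Lambda^{r/(r-1)}\|v\|^2.$$

By Grönwall's inequality and the assumption on $v_0$, the threshold $c_0$ is not reached on $[0,t]$. The estimate also bounds $v$ in $L^\infty_tH^0\cap L^2_tH^1\subset L^4_tH^{1/2}$. Lem. A.1 therefore continues the solution to time $t$. ∎

*Proof of Theorem 3.3.* By Eq. (7), $\mathbb E\|\xi\|_{H^2}^2<\infty$, so $J:\ell^2\to H^2$ is bounded. Hence $\|\operatorname{curl}u_0\|_{L^r}\le C_r\sqrt L$ on $K_L$. Put $\kappa:=r/(2r-2)$. Choose $r>2$ so large that $2\kappa/\gamma<1$, and note that $\kappa<1$. By Lem. C.1, $f$ is $(L,h_L,M_L)$-regular for $L\ge1$, with

$$h_L=c\,e^{-CL^\kappa},\qquad M_L=CL^{p/2}.$$

There are $O(k^2)$ modes of wavenumber at most $k$. The first $2q$ eigenvectors maximize the captured variance among subspaces of dimension $2q$. Thus Eq. (7) implies

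$$\sum_{j>2q}c_j\le Ce^{-cq^{\gamma/2}}.$$

Take $q_L=\lceil C'L^{2\kappa/\gamma}\rceil$ with $C'$ large. Then $12L\sum_{j>2q_L}c_j\le h_L^2$. So $q_L$ is admissible, $D_L\le e^{1/2}$, and Eq. (11) holds. Moreover,

$$q_L\log(1/h_L)=O(L^{\kappa+2\kappa/\gamma})=o(L^2).$$

If $\gamma>2$, we choose $r$ so large that $\kappa+2\kappa/\gamma<1$, and this quantity is $o(L)$. Prop. B.3 proves both assertions. ∎

### C.4 Proof of Corollary 3.4

We use the classical method for summing a power series in its star of holomorphy. Let

$$\Gamma_L:=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,L])=e^{-L}\}.$$

The set $\{\sigma/\zeta:\sigma\in[0,L],\ \zeta\in\Gamma_L\}$ is compact in $\mathbb C\setminus[1,\infty)$. By Runge's theorem, there is a polynomial $\sum_n\pi_{L,n}w^n$ that approximates $(1-w)^{-1}$ on this set with error at most

$$L^{-1}e^{-L^2}\Big(\oint_{\Gamma_L}|d\zeta/\zeta|\Big)^{-1}.$$

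This choice depends only on $L$.

In both theorems, $\log(1/h_L)=o(L)$. For large $L$, the domain $\Omega$ therefore contains the $3e^{-L}$-neighborhood of $[0,L]$. Lem. B.1 and Cauchy's estimate give

$$|B|\le M_LD_L(3Le^L)^{q_L}\le e^{L^2}\quad\text{on }\Gamma_L.$$

Insert the polynomial into Cauchy's formula

$$B(\sigma)=\frac1{2\pi i}\oint_{\Gamma_L}\frac{B(\zeta)}{1-\sigma/\zeta}\,\frac{d\zeta}\zeta.$$

We find that $\sum_n\pi_{L,n}a_n\sigma^n/n!$ is within $1/L$ of $B$ on $[0,L]$. By Prop. B.3(1), we may take

$$W_{L,n}(\lambda):=\frac{\pi_{L,n}}{n!}\,z\int_0^L\chi_L(\sigma)e^{-z\sigma}\sigma^n\,d\sigma.\qquad∎$$

## Appendix D: Proofs III: Generic Divergence

Here $f(u_0)=\|S_tu_0\|^2$ for real data. Data in $V_1\oplus V_2$ generate smooth global planar solutions, also when $d=3$. All flows in this appendix are therefore two-dimensional.

### D.1 Entire Functions of Finite Order

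**Lemma D.1.** *Let $\Psi$ be entire on $\mathbb C^k$, with $|\Psi(x)|\le Ce^{C|x|^\nu}$ for some $\nu\ge1$. If $\int_{[-R,R]^k}|\Psi|^2$ is polynomially bounded in $R$, then $\Psi$ and each of its partial derivatives are polynomially bounded on $\mathbb R^k$.*

*Proof.* Let $R\ge1$. By Cauchy's estimate, a Taylor polynomial $T$ of degree $n=O(R^\nu)$ satisfies $|\Psi-T|\le1$ on the polydisc of radius $2R$. Each fixed derivative of $\Psi-T$ is then $O(1)$ on $[-R,R]^k$. The $L^2$ norm of $T$ on this cube is polynomially bounded.

Expand $T$ in at most $(n+1)^k$ products of rescaled Legendre polynomials $\mathsf P_i$. Markov's inequality gives $|\mathsf P_i^{(j)}|\le n^{2j}$ on $[-1,1]$ for $i\le n$. Hence each fixed derivative of $T$ is bounded on the cube by a power of $R$. ∎

### D.2 Linear Response of Shear Flows

Every $U\in V_2$ satisfies $-\Delta U=4U$ and $N(U,U)=0$. Thus $S_sU=e^{-4s}U$. For $\eta\in V_1$, let $v(s)=v(s;U,\eta)$ be the solution of the linearized equation with $v(0)=\eta$. Its vorticity $\omega$ and stream function $\psi$, with $\omega=-\Delta\psi$, satisfy

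$$\partial_s\omega+e^{-4s}U\cdot\nabla(\omega-4\psi)=\Delta\omega. \tag{13}$$

Define $Q(v):=\|v\|^2-\frac14\|\nabla v\|^2$. Testing Eq. (13) against $\omega-4\psi$ removes the transport term and gives

$$\frac d{ds}Q(v)=-8Q(v)+8\big\|v+\tfrac14\Delta v\big\|^2,\qquad Q(v(0))=\tfrac34\|\eta\|^2. \tag{14}$$

In particular, $Q(v(s))>0$ if $\eta\ne0$.

Let $\eta_0:=\sqrt2\,e_2\sin x_1$, a unit vector in $V_1$, and set

$$\Psi(U):=\int_0^{t/2}\big(v(s;U,\eta_0),\eta_0\big)\,ds.$$

The linearized equation is affine in $U$. For complex $U$, its energy estimate gives $\frac d{ds}\|v\|^2\le C\|U\|_\infty^2\|v\|^2$. Hence $\Psi$ is entire on $(V_2)_{\mathbb C}\cong\mathbb C^4$, with $|\Psi(U)|\le Ce^{C\|U\|^2}$.

**Lemma D.2 (Instability).** *For $U=2\Lambda e_1\sin2x_2$ with $\Lambda>0$, we have $\Psi(U)\ge ce^{c\Lambda}$, where $c>0$ depends only on $t$.*

*Proof.* Write $\omega=\sqrt2\sum_{n\in\mathbb Z}w_n\cos(x_1+2nx_2)$. Then $w_n(0)=\delta_{n0}$ and $(v,\eta_0)=w_0$. Put

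$$\mu_n:=1+4n^2,\qquad\rho_n:=1-4/\mu_n,\qquad\Lambda_s:=\Lambda e^{-4s}.$$

Eq. (13) becomes

$$w_n'=-\mu_nw_n+\Lambda_s(\rho_{n+1}w_{n+1}-\rho_{n-1}w_{n-1}).$$

Uniqueness gives $w_{-n}=(-1)^nw_n$. We have $\rho_0=-3$, $\rho_1=1/5$, and $0<\rho_n<1$ for $n\ne0$. Since $Q(v)=-\frac14\sum_n\rho_nw_n^2$ is positive,

$$2\rho_1w_1^2+2\rho_2w_2^2<3w_0^2.$$

So $w_0$ never vanishes, and therefore $w_0>0$. Moreover, $|w_1|\le3w_0$ and $\rho_2|w_2|\le2w_0$. It follows that

$$w_0'=-w_0+\tfrac25\Lambda_sw_1,\qquad w_1'=-5w_1+\Lambda_s(3w_0+\rho_2w_2)\ge-5w_1+\Lambda_sw_0.$$

Hence $w_1\ge0$, and $(w_0+w_1)'\ge(\frac25\Lambda_s-5)(w_0+w_1)$. We conclude that

$$4w_0(s)\ge w_0(s)+w_1(s)\ge\exp\Big(\frac\Lambda{10}(1-e^{-4s})-5s\Big).$$

Integrating over $[t/4,t/2]$ proves the lemma. ∎

### D.3 The Averaged Energy

Let $G(R_1,R_2)$ be the mean of $f(R_1y_1+R_2y_2)$ over the unit spheres $y_1\in V_1$ and $y_2\in V_2$. By Lem. A.1, $G$ is real-analytic on $\mathbb R^2$. It is even in each variable, and the energy inequality gives

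$$0\le G\le R_1^2+R_2^2.$$

**Lemma D.3.** *$G$ does not extend to an entire function of finite order.*

*Proof.* Let $u(s):=S_s(U+\epsilon\eta)$ with $U\in V_2$ and a unit vector $\eta\in V_1$. The energy identity can be written as $\frac d{ds}\|u\|^2=-8\|u\|^2+8Q(u)$. Therefore

$$f(U+\epsilon\eta)=e^{-8t}(\|U\|^2+\epsilon^2)+8\int_0^te^{-8(t-s)}Q(u(s))\,ds.$$

The space $V_2$ lies in the kernel of the bilinear form associated with $Q$. Hence $Q(u)=Q(u-e^{-4s}U)$. By Lem. A.1, $u-e^{-4s}U=\epsilon v+O(\epsilon^2)$ in $L^2_tH^1$. It follows that

$$\tfrac12\partial_{R_1}^2G(0,R)=e^{-8t}+8\operatorname*{mean}_{\|U\|=R,\ \|\eta\|=1}\int_0^te^{-8(t-s)}Q(v(s;U,\eta))\,ds.$$

The integral is a nonnegative quadratic form in $\eta\in V_1\cong\mathbb R^4$. Its mean over the unit sphere is thus at least a quarter of its value at $\eta_0$.

For $\eta=\eta_0$, we use $(v+\frac14\Delta v,\eta_0)=\frac34(v,\eta_0)$ in Eq. (14). For $s\in[t/2,t]$, this gives

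$$Q(v(s))\ge c\int_0^{t/2}(v(s'),\eta_0)^2\,ds'\ge c\,\Psi(U)^2.$$

Consequently,

$$\partial_{R_1}^2G(0,R)\ge c\operatorname*{mean}_{\|U\|=R}\Psi(U)^2. \tag{15}$$

Suppose that $G$ were entire of finite order. Lem. D.1 would make the left-hand side of Eq. (15) polynomially bounded. Then the integrals of $\Psi^2$ over cubes in $V_2$ would be polynomially bounded. A second application of Lem. D.1 would make $\Psi$ polynomially bounded on $V_2$, which contradicts Lem. D.2. ∎

### D.4 Proof of Theorem 4.1

By Thm. 3.1, $|a_n|\le C^{n+1}n!$, so the upper limit is at most $1$.

Write the Taylor series of $G$ as $\sum_{i,j}G_{ij}R_1^{2i}R_2^{2j}$. By multilinearity and independence, $a_n$ is a polynomial of degree at most $n$ in $\alpha=(\alpha_1,\alpha_2)$. Its terms of degree exactly $n$ do not involve $\xi_0$. For $i+j=n$, the coefficient of $\alpha_1^i\alpha_2^j$ is

$$G_{ij}\,\mathbb E\|\zeta_1\|^{2i}\,\mathbb E\|\zeta_2\|^{2j}=G_{ij}\,2^n(i+1)!\,(j+1)!. \tag{16}$$

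Suppose that the upper limit is less than $1$ on a set of positive measure. Then there are a bounded set $\mathcal A$ of positive measure and constants $C$ and $\epsilon\in(0,1)$ such that

$$|a_n(\alpha)|\le C^{n+1}(n!)^{1-\epsilon}\qquad(\alpha\in\mathcal A,\ n\ge0).$$

The Remez inequality extends this bound, with a larger $C$, to a square containing $\mathcal A$. The coefficients of a polynomial of degree $n$ are at most $C^n$ times its supremum on a fixed square. So the same type of bound holds for the coefficients in Eq. (16). Since $2^ni!\,j!\ge n!$, we obtain

$$|G_{ij}|\le C^{n+1}(n!)^{-\epsilon}\qquad(i+j=n).$$

The Taylor series of $G$ therefore defines an entire function of order at most $2/\epsilon$. It agrees with $G$ on $\mathbb R^2$ by real analyticity. This contradicts Lem. D.3. ∎
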